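# The Dai–Liao Conjugacy Condition without Line Searches: A Unique Parameter Gives the Optimal Rate on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugacy condition of Dai and Liao contains a parameter $t$ and was designed for inexact line searches. We study the resulting conjugate gradient method when there is no line search and every step-length equals a constant $\alpha\le 1/L$. On convex quadratics with Hessian bounded by $L$, we prove that the unmodified method with $t=1/\alpha$ has error $O(1/k^2)$ after $k$ iterations, uniformly in the dimension. This is the optimal order for first-order methods. For every other constant $t\ge0$, the worst-case error is at least of order $1/k$. A restarted version, which does not use the smallest eigenvalue, has the square-root linear rate on strictly convex quadratics. It also drives the gradient to zero for every function that is bounded below and has an $L$-Lipschitz gradient. If its iterates converge to a nondegenerate minimizer near which the function is $C^2$, the square-root rate holds asymptotically.

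**Key Words.** Unconstrained optimization, Conjugate gradient, Conjugacy condition, Constant step-length, Rate of convergence.

**AMS Classification.** 65K05, 90C25, 90C30.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient. With $g_k=\nabla f(x_k)$, a conjugate gradient method for (1.1) takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method of Hestenes and Stiefel [12] imposes $d_k^Ty_{k-1}=0$. Dai and Liao [7] pointed out that conjugate directions cannot repair the error of an earlier line search. Guided by the quasi-Newton equation, they proposed the condition

$$d_k^Ty_{k-1}=-t\,g_k^Ts_{k-1},\qquad t\ge0, \tag{1.3}$$

which leads to

$$\beta_k=\frac{g_k^T(y_{k-1}-ts_{k-1})}{d_{k-1}^Ty_{k-1}}. \tag{1.4}$$

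We refer to (1.2) with (1.4) as the DL method. The case $t=1$ goes back to Perry [16], and a scaled form appears in [4].

The best choice of $t$ is a long-standing question; see [1] and the survey [3]. Hager and Zhang [11] take $t=2\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$, and Dai and Kou [6] recommend half of this value. These choices are derived from properties of a single iteration, such as descent or closeness to a quasi-Newton direction. Exact line searches cannot distinguish between values of $t$, because $t$ then drops out of (1.4). We know of no published result showing that some value of $t$ preserves the rate of the linear conjugate gradient method when the steps are far from exact.

Several methods do without exact line searches by leaving the form (1.2). Dixon [9], Nazareth [14], and Ansari-Önnestam and Forsgren [2] recover quadratic termination with the help of additional vectors. Karimi and Vavasis [13] obtain optimal rates for convex functions by switching to accelerated gradient steps. The momentum method in [10] is optimal on quadratics but needs the minimum value of $f$.

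Within the form (1.2), Dai [5] studies the global convergence of some classical formulas under constant step-lengths. Wang and Ye [17] use the Fletcher–Reeves formula with a constant step-length. Their bound for quadratics contains a factor that depends on the computed iterates.

Our starting point is Lemma 2.1 of [7]. It suggests that, after a nearly exact step, the best $t$ for the next iteration is close to the reciprocal of the next exact step-length. That number is unknown in advance. We therefore fix the step-length, $\alpha_k\equiv\alpha$, and ask which $t$ is best for the whole run. The only adaptive ingredient left in the method is then condition (1.3).

For convex quadratics with Hessian at most $LI$, and for $\alpha\le1/L$, the answer is sharp. If $t=1/\alpha$, then

$$f(x_{k+1})-f^*\le\frac{21\,\|x_1-x^*\|^2}{\alpha k^2}, \tag{1.5}$$

where $x^*$ is any minimizer and $f^*=f(x^*)$. For every other constant $t\ge0$, the worst-case error is at least of order $1/k$, which is the order of the gradient method. Thus the conjugacy condition alone produces acceleration, and it does so for exactly one value of $t$.

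The identities behind (1.5) are derived in the next section, and (1.5) is proved in Section 3. Section 4 treats the other values of $t$. Restarts and general functions are considered in Section 5, and the last section records the limits of our results.

## 2. The Conjugacy Condition with a Constant Step-Length

In this section and the next we make the following assumption.

**Assumption 2.1.** *The objective is $f(x)=f^*+\frac12(x-x^*)^TH(x-x^*)$ with $H$ symmetric and $0\preceq H\preceq LI$. All step-lengths equal a constant $\alpha\in(0,1/L]$.*

The iterates are unchanged if we replace $f$ by $\alpha f$, the step-length by $1$, and $t$ by

$$\theta=\alpha t. \tag{2.1}$$

All lemmas and proofs use this normalization, while the theorems are stated in the original units. Thus $d_k=s_k$, $y_k=Hs_k$, and $0\preceq H\preceq\ell I$ with $\ell=\alpha L\le1$.

Since $y_k^Ts_{k-1}=s_k^Ty_{k-1}$, condition (1.3) is equivalent to

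$$g_{k+1}^Ts_{k-1}=(1-\theta)\,g_k^Ts_{k-1}. \tag{2.2}$$

When $\theta=1$, the line search that was omitted along $s_{k-1}$ is therefore completed exactly, one iteration later.

We take $\theta=1$ until the end of Section 3. The method stops if it reaches a minimizer, so sums and statements about step $k$ refer to indices with $g_k\ne0$. Put $\beta_1=0$ and

$$G_k=\|g_k\|^2,\qquad w_k=-g_k^Ts_k,\qquad S_k=s_k^Ty_k .$$

**Lemma 2.2.** *Suppose that Assumption 2.1 holds and $\theta=1$. Then the DL method is well defined, $w_k>0$, $S_k>0$, and*

$$\beta_k=\frac{G_k}{S_{k-1}}=\frac{w_k}{w_{k-1}},\qquad k\ge2. \tag{2.3}$$

*Proof.* We have $w_1=G_1>0$. Suppose that $w_k>0$. Since $w_k=-(x_k-x^*)^THs_k$, we have $Hs_k\neq0$, and hence $S_k>0$. Moreover,

$$g_{k+1}^T(s_k+g_k)=0 .$$

This is trivial for $k=1$. For $k\ge2$ it follows from $s_k+g_k=\beta_ks_{k-1}$ and (2.2). Hence $g_{k+1}^T(y_k-s_k)=G_{k+1}$, which gives $\beta_{k+1}=G_{k+1}/S_k$. Finally,

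$$w_{k+1}=G_{k+1}-\beta_{k+1}g_{k+1}^Ts_k=\beta_{k+1}(S_k-g_{k+1}^Ts_k)=\beta_{k+1}w_k ,$$

and this is positive if $g_{k+1}\ne0$. $\square$

The first quotient in (2.3) is the formula of Dai and Yuan [8], and its equality with the second quotient is their identity. The lemma shows that in our setting their formula coincides with (1.4).

Next we measure how far a step can pass the one-dimensional minimizer. Define

$$r_k=\frac{G_k}{w_k},\qquad \rho_k=\frac{g_k^THg_k}{G_k},\qquad b_k=-\frac{g_k^Ty_{k-1}}{S_{k-1}},\qquad X_k=g_{k+1}^Ts_k=S_k-w_k,$$

with $b_1=0$. By (2.3), $r_{k+1}=S_k/w_k$. Step $k$ passes the minimizer exactly when $k$ belongs to

$$\mathcal K=\{k: X_k>0\}.$$

**Lemma 2.3.** *Under the assumptions of Lemma 2.2,*

$$w_k=(1+\beta_k+b_k)G_k,\qquad S_k=(\rho_k+2b_k+\beta_k)G_k,\qquad b_k^2\le\beta_k, \tag{2.4}$$

*and*

$$\frac{2}{3(1+\beta_k)}\le r_k\le\frac43 . \tag{2.5}$$

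*If $k\in\mathcal K$, then $k\ge2$, $k-1\notin\mathcal K$, and*

$$X_k\le\frac{w_k}{3},\qquad X_{k-1}+X_k\le\frac{w_{k-1}+w_k}{7}. \tag{2.6}$$

*Proof.* For $k=1$, (2.4) is immediate. For $k\geq2$, formula (1.4) reads $\beta_kS_{k-1}=-b_kS_{k-1}-X_{k-1}$. Therefore

$$X_{k-1}=-(\beta_k+b_k)S_{k-1},\qquad w_{k-1}=(1+\beta_k+b_k)S_{k-1}. \tag{2.7}$$

Multiplying the second equation by $\beta_k$ gives the first relation in (2.4). The second relation follows by expanding $s_k^THs_k$ and using $\beta_kS_{k-1}=G_k$. The third follows from the Cauchy–Schwarz inequality and $\|y_{k-1}\|^2\le S_{k-1}$. Consequently

$$\tfrac34\le1+b_k+b_k^2\le1+\beta_k+b_k\le\tfrac32(1+\beta_k),$$

which proves (2.5).

By (2.4) and $\rho_k\le1$, we have $X_k=(\rho_k-1+b_k)G_k\le b_kG_k$. Let $k\in\mathcal K$. Then $b_k>0$, so $k\ge2$, and

$$w_k\ge(1+b_k+b_k^2)G_k\ge3b_kG_k\ge3X_k .$$

From (2.7) we get $X_{k-1}\le-G_k<0$ and $w_{k-1}\ge G_k$. Since $(b_k-3)^2\ge0$,

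$$7(X_{k-1}+X_k)\le7(b_k-1)G_k\le(2+b_k+b_k^2)G_k\le w_{k-1}+w_k. \qquad\square$$

## 3. Convergence Analysis

Let

$$F_k=2(f(x_k)-f^*)=g_k^T(x_k-x^*),\qquad W_k=\sum_{j\ge k}w_j,\qquad R=\|x_1-x^*\|.$$

We first compare the error $F_k$ with the tail sum $W_k$. We write $\chi_k=1$ if $k\in\mathcal K$ and $\chi_k=0$ otherwise.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $\theta=1$. Then $F_k$ decreases to zero, and*

$$\tfrac23W_k\le F_k\le2W_k,\qquad F_k\ge\tfrac67W_k-\tfrac4{21}\chi_kw_k. \tag{3.1}$$

*Proof.* We have $F_k-F_{k+1}=2w_k-S_k=w_k-X_k$. By (2.6), this lies between $\frac23w_k$ and $2w_k$. Thus $\sum w_k<\infty$, and (2.5) gives $g_k\to0$. Hence $F_k\to0$. Summation yields the first part of (3.1), together with

$$F_k=W_k-\sum_{j\ge k}X_j .$$

Pair each $j\in\mathcal K$, $j>k$, with $j-1$. These pairs are disjoint, and (2.6) applies to each of them. Every unpaired index $j\geq k$ has $X_j\le0$, except for $j=k$ when $k\in\mathcal K$. In that case $X_k\le w_k/7+4w_k/21$. Therefore $\sum_{j\ge k}X_j\le W_k/7+4\chi_kw_k/21$. $\square$

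The next lemma is the main step. It uses an extrapolated sequence of the kind familiar from accelerated gradient methods [15]. Here the extrapolation weights are defined by the future of the run, and the method never computes them.

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, for every $N$,*

$$\sum_{k=1}^N\frac{W_k^2}{w_k}\le21R^2. \tag{3.2}$$

*Proof.* Set

$$\tau_k=\frac{W_k}{w_k},\qquad z_0=x_1-x^*,\qquad z_k=x_k-x^*+\tau_ks_k .$$

By (2.3), $\tau_k\beta_k=\tau_{k-1}-1$ for $k\ge2$. It follows that $z_{k-1}=z_k+\tau_kg_k$ for all $k\ge1$. Since $g_k^Tz_k=F_k-W_k$, we obtain

$$\|z_{k-1}\|^2-\|z_k\|^2=\frac{W_k}{w_k}\bigl(2F_k-2W_k+r_kW_k\bigr).$$

Summing and using (3.1), we get

$$R^2\ge\sum_{k=1}^N\Bigl(r_k-\frac27\Bigr)\frac{W_k^2}{w_k}-\frac8{21}\sum_{k=1}^N\chi_kW_k. \tag{3.3}$$

An individual $r_k$ may be very small, so we estimate the sum as a whole. Since $(3-\beta)(1+\beta)\le4$, (2.5) implies $r_k\ge(3-\beta_k)/6$. Using $\beta_1=0$, $\beta_k/w_k=1/w_{k-1}$ and $W_k-W_{k+1}=w_k$, we find

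$$\sum_{k=1}^Nr_k\frac{W_k^2}{w_k}\ge\sum_{k=1}^N\frac{3W_k^2-W_{k+1}^2}{6w_k}
=\frac13\sum_{k=1}^N\frac{W_k^2}{w_k}+\sum_{k=1}^N\frac{W_k+W_{k+1}}6. \tag{3.4}$$

For $k\in\mathcal K$, $k\le N$, the terms with indices $k-1$ and $k$ in the last sum add up to at least $W_k/2\geq 8W_k/21$. These pairs of indices are disjoint. Hence the last sum in (3.4) absorbs the last term in (3.3). As $\frac13-\frac27=\frac1{21}$, (3.2) follows. $\square$

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, and consider the DL method with $t=1/\alpha$. Then, for all $k\ge1$,*

$$f(x_{k+1})-f^*\le\frac{21\,\|x_1-x^*\|^2}{\alpha k^2}. \tag{3.5}$$

*Proof.* We may assume that $g_{k+1}\ne0$. Since $w_j/W_j^2\le1/W_{j+1}-1/W_j$, the Cauchy–Schwarz inequality and (3.2) give

$$k^2\le\sum_{j=1}^k\frac{W_j^2}{w_j}\ \sum_{j=1}^k\frac{w_j}{W_j^2}\le\frac{21R^2}{W_{k+1}} .$$

By (3.1), $f(x_{k+1})-f^*\le W_{k+1}$. Undoing the normalization gives (3.5). $\square$

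For $\alpha=1/L$, this bound is optimal up to a constant factor. Indeed, if $n\ge2k+1$, there is a convex quadratic with $H\preceq LI$ on which every method that moves in the span of its gradients has error at least $3LR^2/(32(k+1)^2)$ after $k$ steps [15, Theorem 2.1.7].

The right-hand side of (3.5) grows as $\alpha\to0$. For any fixed number of iterations, however, the method keeps the optimal order with arbitrarily short step-lengths.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, for every integer $m$ with $1\le m\le1/(2\alpha L)$,*

$$f(x_{2m+1})-f^*\le\frac{189\,L\,\|x_1-x^*\|^2}{m^2}. \tag{3.6}$$

*Proof.* Assume that $g_{2m+1}\neq0$. By (2.4),

$$r_{k+1}=r_k(\rho_k+2b_k+\beta_k)=2(1-r_k)+r_k(\rho_k-\beta_k). \tag{3.7}$$

For $k\geq2$, expanding $G_{k-1}=\|g_k-y_{k-1}\|^2$ and dividing by $w_{k-1}$ gives

$$r_{k-1}=r_k\Bigl(\frac{\|y_{k-1}\|^2}{S_{k-1}}+2b_k+\beta_k\Bigr).$$

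Both $\rho_k$ and $\|y_{k-1}\|^2/S_{k-1}$ lie in $[0,\ell]$, so

$$|r_{k+1}-r_{k-1}|\le\ell r_k. \tag{3.8}$$

Put $E_j=\ell+|1-r_{2j-1}|$, so that $E_1=\ell$. By (3.7) and (2.5), $r_{2j}\le2E_j$. Then (3.8) gives $E_{j+1}\le(1+2\ell)E_j$. Since $2\ell m\le1$, we obtain $r_{2j}\le2e\ell<6\ell$ for $j\le m$. By (2.3) and (2.5),

$$w_{2j-1}\le\tfrac32r_{2j}(w_{2j-1}+w_{2j})\le9\ell\,(W_{2j-1}-W_{2j+1}).$$

Applying the Cauchy–Schwarz inequality to the odd indices only, we conclude that

$$m^2\le21R^2\sum_{j=1}^m\frac{w_{2j-1}}{W_{2j-1}^2}\le\frac{189\,\ell R^2}{W_{2m+1}} .$$

Together with (3.1), this proves (3.6). $\square$

## 4. Other Values of the Parameter $t$

We now show that every $\theta\neq1$ loses the acceleration. For $0<\theta<2$ the reason is that the directions can become, and remain, almost tangent to the level curves.

Fix $\theta\in(0,2)$. We use unit step-lengths on the problem

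$$f(x)=\tfrac12x^THx,\qquad H=\lambda\,\mathrm{diag}(1,1+\delta),\qquad x_1=(1,1)^T, \tag{4.1}$$

where $0<\delta\le1$ and $\lambda>0$ is small. Orthogonality in this section refers to $\langle u,v\rangle=u^THv$.

If $k\geq2$ and the vectors $x_k$ and $s_{k-1}$ are linearly independent, we can write

$$x_k=D_k(T_ku+v),\qquad D_k>0,\quad T_k\ge0,$$

where $u,v$ are orthonormal and $u$ is parallel to $s_{k-1}$. Note that $f(x_k)\ge D_k^2/2$.

The direction of $s_1$ does not depend on $\lambda$, and it is neither parallel nor orthogonal to $x_1$. Hence $D_2/\sqrt\lambda$ is a positive constant, and $T_2$ tends to a limit $T^*\in(0,\infty)$ as $\lambda\to0$. Define

$$Y_k=\frac{\theta T_k}{\sqrt\lambda},\qquad \bar Y=\frac{2\theta T^*}{\sqrt\lambda},\qquad h(Y)=\Bigl|(1-\theta)Y+\frac\theta Y\Bigr| .$$

**Lemma 4.1.** *Let $\theta\in(0,2)$ and $a,\gamma>0$. There exist $\delta\in(0,1]$, $\lambda_0>0$ and $C>0$ with the following property. If $\lambda\le\lambda_0$ and $a\le Y_k\le\bar Y$, then $Y_{k+1}$ and $D_{k+1}$ are defined, and*

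$$|Y_{k+1}-h(Y_k)|\le\gamma,\qquad D_{k+1}\ge e^{-C\lambda}D_k. \tag{4.2}$$

*Proof.* Take $\delta=\min\{1,a\gamma/(2\theta)\}$. The constants in the $O$-terms below depend only on $\theta$, $a$ and $\gamma$. We drop the index $k$ from $D$, $T$ and $Y$.

Put $\varphi=\langle Hv,v\rangle+T\langle Hu,v\rangle$. The operator $H-\lambda I$ is self-adjoint with norm $\lambda\delta$, so

$$|\varphi-\lambda|\le\lambda\delta(1+T). \tag{4.3}$$

Since $T\le2T^*$, we have $\varphi=O(\lambda)$, and we may assume $|\varphi|<\theta/2$. Formula (1.4) says that $\beta_ks_{k-1}=(\langle g_k,u\rangle-\theta\langle x_k,u\rangle)u$. Therefore

$$s_k=-D(\theta Tu+\varphi v),\qquad x_{k+1}=D\bigl((1-\theta)Tu+(1-\varphi)v\bigr).$$

These two vectors span a parallelogram of area $D^2T(\theta-\varphi)>0$. The number $D_{k+1}$ is this area divided by the length of $s_k$, and $T_{k+1}$ is $|\langle x_{k+1},s_k\rangle|$ divided by this area. With $\psi=\varphi(1-\varphi)/\lambda$, we get

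$$\frac{D_{k+1}}{D}=\frac{1-\varphi/\theta}{\sqrt{1+\varphi^2/(\lambda Y^2)}},\qquad
Y_{k+1}=\frac{|(1-\theta)Y+\theta\psi/Y|}{1-\varphi/\theta}. \tag{4.4}$$

The first expression is $1+O(\lambda)$, which gives the second part of (4.2).

By (4.3), $|\psi-1|\le\delta+\delta T+O(\lambda)$. Also $\theta T/Y=\sqrt\lambda$. Hence the numerator of the second expression in (4.4) differs from $h(Y)$ by at most $\theta\delta/a+O(\sqrt\lambda)$. This numerator is $O(\lambda^{-1/2})$, so the division changes it by $O(\sqrt\lambda)$. Since $\theta\delta/a\le\gamma/2$, the first part of (4.2) holds for small $\lambda$. $\square$

In the next theorem, a run that produces a zero direction is regarded as staying at its last point.

**Theorem 4.2.** *Let $L>0$, $\alpha>0$ and $t\ge0$, with $t\ne1/\alpha$. There is a constant $c>0$, depending only on $\alpha t$ and $\alpha L$, with the following property. For every $k\ge1$ there are a strictly convex quadratic in two variables with $H\preceq LI$, and a point $x_1\neq x^*$, for which the DL method with constant step-length $\alpha$ gives*

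$$f(x_{k+1})-f^*\ge\frac{c\,\|x_1-x^*\|^2}{\alpha k}. \tag{4.5}$$

*Proof.* We use the normalization (2.1). The matrix in (4.1) is admissible whenever $\lambda\le\alpha L/2$.

If $\theta=0$ or $\theta\ge2$, take $\delta=1$ and $\lambda=\min\{1,\alpha L\}/2$, and start instead at $(1,0)^T$. Then $x_2=(1-\lambda)x_1$, and $x_{k+1}=(1-\theta)x_k$ for $k\ge2$. The error stays bounded away from zero, so (4.5) holds.

Let $\theta\in(0,2)$. We apply Lemma 4.1 with values of $a$ and $\gamma$ chosen below. We decrease $\lambda_0$, if necessary, so that $\lambda_0\le\alpha L/2$ and

$$\max\{a,2\}\le\bar Y/4\le Y_2<\bar Y\qquad\text{for }\lambda\le\lambda_0.$$

Call $\lambda\le\lambda_0$ *good* if $a\le Y_j\le\bar Y$ for all $j\ge2$. For a good $\lambda$, (4.2) gives

$$f(x_{k+1})\ge c_1\lambda e^{-2C\lambda k},\qquad k\geq1,$$

with a constant $c_1>0$. It is enough to find $q\in(0,1)$ and, for every large $m$, a good $\lambda$ such that $\lambda/q^{2m}$ lies between two positive constants. For each $k$ we can then choose a good $\lambda$ with $\lambda k$ between two positive constants, and (4.5) follows.

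*Case 1: $0<\theta<1$.* Take $a=\gamma=\sqrt{\theta(1-\theta)}$, so that $h\ge2a$. If $a\le Y_k\le\bar Y$, then

$$a\le Y_{k+1}\le(1-\theta)\bar Y+\theta/a+\gamma .$$

The right-hand side is at most $\bar Y$ when $\lambda$ is small. Thus every sufficiently small $\lambda$ is good.

*Case 2: $1<\theta<2$.* Put $q=\theta-1$ and $a=1/2$. The function $h$ vanishes at $\hat Y=\sqrt{\theta/q}>1$. Also $h(1)=1$ and $h'(1)=-\theta-q<-1$. We can therefore choose $\sigma,\gamma\in(0,1/4)$ such that

$$h(1-\sigma)>1+\sigma+\gamma,\qquad h(1+\sigma)<1-\sigma-\gamma,\qquad\gamma<(1-q)\hat Y. \tag{4.6}$$

If $\hat Y\le Y_k\le\bar Y$, then $h(Y_k)=qY_k-\theta/Y_k$ with $\theta/Y_k<\sqrt2$, and so

$$qY_k-2\le Y_{k+1}\le qY_k+\gamma<Y_k .$$

Consequently, the condition

$$Y_2,\dots,Y_m\ge\hat Y \tag{4.7}$$

implies

$$q^{j-2}Y_2-\frac2{1-q}\le Y_j\le q^{j-2}Y_2+\frac\gamma{1-q},\qquad2\le j\le m+1. \tag{4.8}$$

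Recall that $Y_2\sqrt\lambda$ lies between two positive constants. The left inequality in (4.8), used inductively, shows that (4.7) holds for all sufficiently small $\lambda$, and that $Y_{m+1}\to\infty$ as $\lambda\to0$. The right inequality with $j=m$, together with (4.6), shows that (4.7) forces $\lambda\le C_1q^{2m}$, where $C_1$ is independent of $m$.

Take $m$ so large that $C_1q^{2m}<\lambda_0$. Each $Y_j$ is continuous in $\lambda$ wherever it is defined. Hence there is a largest interval $(0,\lambda^*]$ on which (4.7) holds, and $Y_m=\hat Y$ at $\lambda^*$. At that point $Y_{m+1}\le\gamma<1-\sigma$. It follows that $Y_{m+1}$ maps some closed interval $J_{m+1}\subset(0,\lambda^*]$ onto $[1-\sigma,1+\sigma]$.

Suppose that $Y_j$ maps a closed interval $J_j\subset J_{m+1}$ onto $[1-\sigma,1+\sigma]$. Then $Y_{j+1}$ is continuous on $J_j$. By (4.2) and (4.6), it takes values on both sides of $[1-\sigma,1+\sigma]$. It therefore maps a closed subinterval $J_{j+1}\subset J_j$ onto $[1-\sigma,1+\sigma]$.

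Any $\lambda$ in the intersection of these nested intervals is good. It satisfies $\lambda\le C_1q^{2m}$. Since $Y_{m+1}\le2$, the left inequality in (4.8) also gives $\lambda\ge C_2q^{2m}$, with $C_2>0$ independent of $m$. This completes the proof. $\square$

The adaptive values of $t$ in [6] and [11] were designed for use with a line search, and they do not accelerate without one. On $f(x)=\lambda x^2/2$ they equal $\lambda$ and $2\lambda$. The iterates then contract by the factors $1-\alpha\lambda$ and $1-2\alpha\lambda$, as in a gradient method.

## 5. Restarts and General Functions

We now add a restart rule that needs no estimate of the smallest eigenvalue. The method restarts when the slope along the normalized search direction falls below a threshold, and the threshold is then halved. This resembles the reset rule in the conjugate subgradient method of Wolfe [18]. A test on the function value protects the method when $f$ is not quadratic.

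**Algorithm 5.1.** *Given $x_1$ and $t>0$, set $\varepsilon=\|g_1\|$ and $d_1=-g_1$. For $k=1,2,\dots$, while $g_k\ne0$:*

1. *Set $x_{k+1}=x_k+d_k/t$.*
2. *If $-g_k^Td_k\le\varepsilon\|d_k\|$, halve $\varepsilon$, set $d_{k+1}=-g_{k+1}$, and skip Step 3.*
3. *If $d_k^Ty_k>0$, compute $d_{k+1}$ from (1.2) and (1.4), and accept it if*
$$f(x_{k+1}+d_{k+1}/t)\le f(x_{k+1})-\|g_{k+1}\|^2/(4t). \tag{5.1}$$
*If $d_k^Ty_k\le0$ or (5.1) fails, set $d_{k+1}=-g_{k+1}$.*

An iteration costs one gradient and at most two function values. A *cycle* consists of the steps taken with one value of $\varepsilon$. Below, $\mu$ is a lower bound for the Hessian and $\kappa=t/\mu$. Neither is used by the algorithm. As before, the lemma and the proofs are normalized so that $t=1$.

**Lemma 5.2.** *Suppose that Assumption 2.1 holds, $\theta=1$, and $H\succeq\kappa^{-1}I$. For the DL method, put $\Delta=f(x_1)-f^*$ and $P_j=\|s_j\|^2/w_j^2$. Then*

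$$j^2\le\tfrac92\Delta P_j,\qquad(f(x_{j+1})-f^*)^2\le\frac{84\,\kappa\Delta}{P_j}. \tag{5.2}$$

*Proof.* As in [8], we square $s_j+g_j=\beta_js_{j-1}$ and divide by $w_j^2$. This gives $P_j=P_{j-1}+(2-r_j)/w_j$, with $P_0=0$. By (2.5), the sum $V_j=\sum_{i\le j}1/w_i$ satisfies

$$\tfrac12P_j\le V_j\le\tfrac32P_j.$$

The first inequality in (5.2) follows from $j^2\le W_1V_j$ and $W_1\le3\Delta$. By (3.2), $W_{j+1}^2V_j\le21R^2\le42\kappa\Delta$. Since $f(x_{j+1})-f^*\le W_{j+1}$, the second inequality follows. $\square$

**Theorem 5.3.** *Let $f$ be quadratic with $\mu I\preceq H\preceq tI$ and $\mu>0$. Then Algorithm 5.1 satisfies*

$$f(x_{k+1})-f^*\le\frac{1344\,\|g_1\|^2}{\mu}\;4^{-\lfloor k/(79\sqrt\kappa)\rfloor},\qquad\kappa=t/\mu. \tag{5.3}$$

*Proof.* By (2.4), a DL step decreases $f$ by $w_k-S_k/2=(2+\beta_k-\rho_k)G_k/2\ge G_k/2$. So Step 3 never rejects a direction, and each cycle is a run of the DL method.

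Let cycle $i$ have threshold $\varepsilon_i$, length $m_i$ and initial error $\Delta_i$, and put

$$\xi_i=\frac{\Delta_i}{\kappa\varepsilon_i^2}.$$

The cycle ends at the first step with $P_j\ge\varepsilon_i^{-2}$, unless the minimizer is reached earlier. Since $\varepsilon_{i+1}=\varepsilon_i/2$, (5.2) gives

$$m_i\le1+\sqrt{9\kappa\xi_i/2},\qquad\xi_{i+1}\le\sqrt{1344\,\xi_i}. \tag{5.4}$$

We have $\xi_1\le1/2$, so $\xi_i\le1344$ for all $i$, and $m_i\le1+\sqrt{6048\kappa}<79\sqrt\kappa$. Thus at least $\lfloor k/(79\sqrt\kappa)\rfloor$ cycles are complete after $k$ steps. As the function values decrease, (5.3) follows. $\square$

**Theorem 5.4.** *Suppose that $f$ is bounded below, $\nabla f$ is Lipschitz continuous on $R^n$ with constant $L$, and $t\ge L$. Suppose that Algorithm 5.1 does not terminate. Then*

$$\sum_{k\ge1}\|g_k\|^2\le4t\,(f(x_1)-\inf f), \tag{5.5}$$

*and in particular $g_k\to0$. Suppose further that $x_k\to x^*$, that $f$ is twice continuously differentiable near $x^*$, and that $\nabla^2f(x^*)\succeq\mu I$ with $\mu>0$. Then*

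$$\limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le4^{-1/(79\sqrt\kappa)},\qquad\kappa=t/\mu. \tag{5.6}$$

*Proof.* A step along $-g_k$ decreases $f$ by at least $G_k/2$, and every other step satisfies (5.1). Hence

$$f(x_k)-f(x_{k+1})\ge G_k/4, \tag{5.7}$$

which proves (5.5).

For the second part, put $H=\nabla^2f(x^*)$, $e_k=x_k-x^*$ and $f^*=f(x^*)$. Then $\kappa^{-1}I\preceq H\preceq I$ and

$$g_k=He_k+o(\|e_k\|),\qquad y_{k-1}=Hs_{k-1}+o(\|s_{k-1}\|).$$

We first show that Step 3 eventually accepts every direction. By (5.7), $s_{k-1}\neq0$, so $s_{k-1}^Ty_{k-1}>0$ for large $k$. The direction $d$ given by (1.2) and (1.4) then satisfies

$$e_k+d=\Pi(I-H)e_k+o(\|e_k\|),\qquad \Pi=I-\frac{s_{k-1}s_{k-1}^TH}{s_{k-1}^THs_{k-1}} .$$

The projection $\Pi$ is $H$-orthogonal, and $H(I-H)^2\preceq H-H^2$. Therefore

$$f(x_k+d)\le f(x_k)-G_k/2+o(\|e_k\|^2),$$

and $d$ passes the test (5.1) for large $k$.

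Every cycle is finite, because $g_k\to0$. We use the notation $\varepsilon_i$, $m_i$, $\Delta_i$, $\xi_i$ of the previous proof, and show next that $\xi_i$ is bounded. Near $x^*$, the function $f$ is strongly convex with modulus $\nu=1/(2\kappa)$. If $k$ is the last step of cycle $i$ and $i$ is large, then

$$\frac{G_k}4\le f(x_k)-f(x_{k+1})\le\varepsilon_i\|s_k\|-\frac\nu2\|s_k\|^2\le\frac{\varepsilon_i^2}{2\nu}.$$

Thus $\Delta_{i+1}\le G_k/(2\nu)\le\varepsilon_i^2/\nu^2$, as required.

Now rescale cycle $i$ by $z=(x-x^*)/\varepsilon_i$. For large $i$ it becomes a DL run with threshold $1$ on the function

$$f_i(z)=\varepsilon_i^{-2}\bigl(f(x^*+\varepsilon_iz)-f^*\bigr).$$

These functions and their gradients converge locally uniformly to $\frac12z^THz$ and $Hz$. The rescaled starting points are bounded. Hence any subsequence of cycles has a further subsequence along which the starting points converge, $\xi_i\to\xi$, $\xi_{i+1}\to\xi'$, and $m_i\to m\in\{1,2,\dots,\infty\}$.

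Compare these cycles with the DL run on $\frac12z^THz$ from the limiting starting point, whose initial error is $\kappa\xi$. At a step that is not the last of its cycle, the rescaled gradient has norm greater than $1$. By induction on $j$, for every $j<m$ the rescaled steps up to step $j$ converge to those of the quadratic run, and the $j$th gradient of that run is nonzero. The induction is valid because Lemma 2.2 makes the limiting denominators in (1.4) positive.

In the limit, $P_j\le1$ for $j<m$. By (5.2), $m$ is finite and

$$m\le1+\sqrt{9\kappa\xi/2}. \tag{5.8}$$

If the $m$th gradient of the quadratic run vanishes, then $\xi'=0$, since the function values decrease. Otherwise step $m$ also converges, and $P_m\ge1$ in the limit, so the second inequality in (5.2) applies. In both cases

$$\xi'\le\sqrt{1344\,\xi}. \tag{5.9}$$

Applying (5.9) to a subsequence with $\xi_{i+1}\to\limsup\xi_i$ shows that $\limsup\xi_i\le1344$. Then (5.8) gives $m_i<79\sqrt\kappa$ for all large $i$. Since $\Delta_i=\kappa\xi_i\varepsilon_i^2=O(4^{-i})$, (5.6) follows. $\square$

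## 6. Discussion

Theorems 3.3 and 4.2 settle the choice of a constant $t$ for the unrestarted DL method with a constant step-length $\alpha\le1/L$ on convex quadratics. The value $t=1/\alpha$ gives the order $1/k^2$, and no other value improves on $1/k$ in the worst case.

These theorems do not determine the best $t$ under a Wolfe line search, and they do not cover the truncated formula of [7]. For nonquadratic functions, our accelerated rate is asymptotic only. We also do not know whether the restarts in Theorem 5.3 are necessary.
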